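# Forward-looking SIR epidemic model: when filling the box is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest lockdown that keeps an SIR epidemic below a capacity threshold when the population anticipates the policy. Identical susceptible individuals choose their precautions in a Nash equilibrium, with a strongly convex cost of precaution, a fixed cost of infection and no discounting. The planner pays a linear lockdown cost. We show that the filling-the-box rule, which intervenes only at capacity, induces exactly one equilibrium and is time-consistent. Under a monotonicity condition on the individual response, satisfied by all isoelastic utilities, this equilibrium is the unique optimum even for a planner who can commit to any future policy. Without the condition, commitment saves at most $O(\bar y^{-1/2})$ at capacity $\bar y$, with a constant that depends only on the disease parameters. This order is attained for a standard cost, by promising a second lockdown once herd immunity is reached.

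**Index Terms.** Epidemic models, Susceptible-Infected-Recovered model, mean field games, optimal control, commitment.

## I. Introduction

During an outbreak, a government may need to keep the number of patients within hospital capacity while restricting activity as little as possible. For the SIR model [1] with a linear cost of restrictions, Miclo, Spiro and Weibull [2] solved this problem. The optimal policy *fills the box*: it does nothing until capacity is reached, holds the infection there, and stops as soon as the epidemic declines by itself.

People also protect themselves. Since Capasso and Serio [3], this has often been described by a transmission rate that depends on the epidemic state. Alutto, Cianfanelli, Como, Fagnani and Parise [4] considered the rate $b(x)/(1+ay)$, where $x$ and $y$ are the susceptible and infected fractions. They computed the cost of filling the box and asked whether it is optimal. In [5] they proved that it is, for every $C^2$ rate whose reproduction number is increasing in $x$ and non-increasing in $y$.

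In these results the behavioral law stays fixed when the policy changes, so they are open to the Lucas critique [6]. Avoiding infection today is worth more to someone who expects to escape it tomorrow. A promise of later restrictions can therefore induce precautions now, at no immediate cost to the planner. Such effects typically make optimal plans time-inconsistent [7].

Anticipation is modeled by the social distancing game [8]–[10]. Elie, Hubert and Turinici [9] proved that an equilibrium exists for strongly convex costs on a finite horizon, and left uniqueness open. Uniqueness has been studied for a piecewise linear cost in the SIR and SI models [11], [12], and for a variant that accounts for costs differently [13]. A government is added as a Stackelberg leader in [14]–[16], where policies are described by optimality systems or computed numerically; [15] includes limited healthcare capacity. Moser and Yared [17] show that commitment to future lockdowns is valuable through a different channel, investment. To our knowledge, the problem of [2], [4], [5] has not been solved for a forward-looking population.

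We consider this problem for the undiscounted infinite-horizon game with a strongly convex cost of precaution. With logarithmic utility, the equilibrium transmission rate is $b/(1+ay)$, as in [4] with constant $b$. The sensitivity $a$, however, now depends on the whole future of the policy. We prove the following.

1. For every such cost, filling the box induces exactly one equilibrium and is time-consistent (Propositions 2 and 3).
2. Under a monotonicity condition (Assumption 2), which covers logarithmic and all other isoelastic utilities, it is the unique optimum under full commitment. This holds for all parameters and all feasible initial states (Theorem 1).
3. For every such cost, commitment saves at most $O(\bar y^{-1/2})$ (Theorem 2). For the cost function used in [9], in a regime where filling the box costs order $\bar y^{-1}$, it does save order $\bar y^{-1/2}$ (Theorem 3). Thus the conclusion of [2], [5] can fail once people look ahead.

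Section II presents the model and shows that its uncontrolled equilibrium is unique. Section III constructs the filling-the-box equilibrium. Section IV treats the optimal control problem, and Section V lists open questions.

## II. Forward-looking SIR epidemic model

### A. Model definition

The planner closes a fraction $u(t)\in[0,1]$ of all activities. In those that remain open, susceptible individuals choose an exposure $k(t)\in[0,1]$. Both signals are measurable. New infections occur at rate $(1-u)bkxy$ and recoveries at rate $\gamma y$, with constants $b,\gamma>0$.

We measure time in units of $1/\gamma$ and multiply all population fractions by $R_0=b/\gamma$. The model becomes

$$\dot x=-(1-u)kxy,\qquad \dot y=(1-u)kxy-y. \tag{1}$$

Physical states satisfy $x+y\le R_0$, but it is convenient to study (1) on the whole quadrant $x,y>0$.

Individuals know their health status. Infection costs $\alpha>0$, and a susceptible individual with exposure $\kappa$ pays $c(\kappa)$ per unit of time and of open activity. Her expected cost is

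$$C(\kappa)=\int_0^\infty q\,(1-u)\big(c(\kappa)+\alpha\kappa y\big)\,dt,\qquad q(t)=e^{-\int_0^t(1-u)\kappa y\,dt'},$$

with the convention $0\cdot\infty=0$. Losses from closed activities do not depend on her choices and are omitted. The signal $k$ is a *Nash equilibrium under $u$* if it minimizes $C$ when $y$ is generated by (1).

The following is assumed throughout.

**Assumption 1.** The function $c:[0,1]\to[0,+\infty]$ is lower semicontinuous and strongly convex. It satisfies $c(1)=0$ and is finite at some $k<1$.

For $p\ge0$, define

$$H(p)=\min_{k}\{c(k)+pk\},\qquad K(p)=\arg\min_k\{c(k)+pk\},\qquad G(p)=\frac{H(p)}p,$$

with $G(0)=1$. By convex duality, $H$ is concave, $H(0)=0$ and $H'=K$. The functions $K$ and $G$ are Lipschitz and non-increasing, with $K(0)=1$, $0\le K\le G\le1$ and $G>0$. Moreover, $K(p)<1$ for large $p$. We set $K=G=1$ and $H(p)=p$ for $p<0$.

**Lemma 1.** The signal $k$ is a Nash equilibrium under $u$ if and only if $k=K(yw)$ a.e. on $\{u<1\}$, where $w>0$, $\lim_{t\to\infty}w(t)=\alpha$, and

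$$\dot x=-(1-u)K(yw)xy,\qquad \dot y=(1-u)K(yw)xy-y,\qquad \dot w=(1-u)H(yw). \tag{2}$$

*Proof.* See the Appendix. ∎

The variable $w$ is the value of being susceptible rather than infected. We write $s=x+y$ and $p=yw$; the latter is the decision potential of [12].

A positive solution of (2), together with its control, is a *trajectory*. It is *free* if $u=0$, and it is an *equilibrium* if $w_\infty:=\lim w(t)=\alpha$. As in [2], [4], the planner's cost is

$$J=\int_0^\infty u(t)\,dt.$$

**Remark 1.** For the logarithmic cost $c(k)=k-1-\ln k$ of [10], we have $K(p)=1/(1+p)$. The transmission rate in (2) is then $1/(1+wy)$, so $w$ takes the place of the parameter $a$ of [4].

Since $\dot s=-y<0$, a free trajectory can be parametrized by $s$:

$$\frac{dx}{ds}=xK(p),\qquad \frac{dw}{ds}=-wG(p),\qquad y=s-x. \tag{3}$$

This system is locally Lipschitz, also across $y=0$.

**Lemma 2.** Along every trajectory, $y\to0$, while $x$ and $w$ have finite positive limits. Moreover:

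(i) $\ln\big(x(t)/x_\infty\big)\le\ln\big(w_\infty/w(t)\big)\le s(t)-x_\infty$;

(ii) if $J<\infty$, then $x_\infty<1$;

(iii) for free trajectories, $w_\infty$ is continuous in the initial state.

*Proof.* See the Appendix. ∎

### B. Reproduction number

Let $R=xK(p)$, so that $\dot y=((1-u)R-1)y$.

**Lemma 3.** (i) On a free arc, if $R(t_0)\le1$, then $R(t)<1$ for $t>t_0$. In particular, $y$ is unimodal.

(ii) On any trajectory, if $t_0>0$ and $y\le y(t_0)$ on a left neighborhood of $t_0$, then $R(t_0)\ge1$.

*Proof.* (i) Near any time at which $R\ge1$, we have $\dot p>0$, $\dot x<0$ and $K(p)>0$. Hence $R$ is strictly decreasing there.

(ii) Otherwise $y$ would be strictly decreasing near $t_0$. ∎

### C. Balance laws

Let $\Psi(x,y)=x+y-\ln x$ be the invariant of motion of the classical SIR model, and define

$$\theta(p)=\frac{1-K(p)}{H(p)},\qquad p>0.$$

The function $\theta$ is continuous and bounded, and $p\theta(p)=(1-K)/G$ is non-decreasing. Differentiating along (2) gives

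$$-\dot\Psi=uy+y\,\theta(yw)\,\dot w, \tag{4}$$

$$-\dot s=uy+\frac{y}{H(yw)}\,\dot w. \tag{5}$$

In both identities, the coefficient of $\dot w$ is nonnegative and non-decreasing in $y$.

We also use $\Lambda=s+L(p)$, where $L(p)=\int_1^p dv/H(v)$. Along a free arc, $\dot p=(R-1)p+yH(p)$, and therefore

$$\frac{d\Lambda}{dw}=-N(x,p),\qquad N(x,p):=\frac{p\,(1-xK(p))}{H(p)^2}. \tag{6}$$

### D. The uncontrolled equilibrium

For $\zeta\in(0,1)$, let $(x^\zeta,y^\zeta,w^\zeta)(s)$ solve (3) with value $(\zeta,0,\alpha)$ at $s=\zeta$. Let $I^\zeta$ be the maximal interval with left endpoint $\zeta$ on which $y^\zeta>0$. It contains $(\zeta,1]$, because $dy/ds=1-R>0$ when $x<1$. By Lemma 2, the free equilibria are exactly the final segments of these arcs, with $\zeta=x_\infty$.

**Lemma 4.** If $\zeta_1<\zeta_2$, then $y^{\zeta_2}<y^{\zeta_1}$ on $I^{\zeta_2}$.

*Proof.* Denote the two arcs by indices $1,2$. At $s=\zeta_2$ we have $p_2=0<p_1$ and $x_2>x_1$. While $p_2\le p_1$, the ratio $x_2/x_1$ is non-decreasing in $s$, so $y_2<y_1$. It therefore suffices to exclude a first $s^\circ\in I^{\zeta_2}$ at which $p_2=p_1$.

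At such a point, $y_2<y_1$, $w_2>w_1$ and $\Lambda_2=\Lambda_1$. By (3),

$$\frac{d\ln p}{ds}=\frac{1-sK(p)}{y}+K(p)-G(p).$$

At $s^\circ$ this derivative is at least as large for arc 2 as for arc 1, which forces $s^\circ K(p)\le1$. Thus $R_i(s^\circ)<1$, and Lemma 3 gives $R_i<1$ on $(\zeta_i,s^\circ]$. On these intervals $y_i$ increases with $s$, and $\Lambda_i$ strictly decreases with $w$.

Now compare the arcs at equal values of $w\in[w^\circ,\alpha)$, where $w^\circ=w_2(s^\circ)$. Since $w^\circ>w_1(s^\circ)$, we have $\Lambda_2>\Lambda_1$ at $w^\circ$. As $w\to\alpha$, (3) gives $y_i/(\alpha-w)\to(1-\zeta_i)/\alpha$. Also, $L(p)-\ln p$ has a finite limit at $0$. Hence

$$\Lambda_2-\Lambda_1\to\zeta_2-\zeta_1+\ln\frac{1-\zeta_2}{1-\zeta_1}<0.$$

There is thus a largest $w\in(w^\circ,\alpha)$ with $\Lambda_2=\Lambda_1$. By (6), at this $w$,

$$N(x_2,p_2)\ge N(x_1,p_1). \tag{7}$$

Here $p_2<p_1$. Indeed, $p_2\ge p_1$ would imply $s_2\le s_1$, and then $y_1(s_1)\ge y_1(s_2)>y_2(s_2)$, which means $p_1>p_2$.

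Join the two states by the curve $x(p)=\Lambda_1-L(p)-p/w$, for $p\in[p_2,p_1]$. Along it $x$ decreases, so $0\le R\le R_2<1$. Put $e=K/G\in[0,1]$. For a.e. $p$,

$$H^2\frac{dN}{dp}=(1-R)(1-2e)+e+\frac{pK}{w}-pxK'\ \ge\ (1-R)(1-e)+eR>0.$$

This contradicts (7). ∎

**Proposition 1.** From every $(x_0,y_0)$ with $x_0,y_0>0$ there is exactly one free equilibrium.

*Proof.* By Lemma 2, $w_\infty$ is continuous in $w_0$ and satisfies $w_0\le w_\infty\le w_0\exp(x_0+y_0)$. It therefore takes the value $\alpha$. By Lemma 4, only one arc passes through $(x_0,y_0)$. ∎

## III. Geometry of the state space

Fix a capacity $\bar y>0$ and let $\mathcal D=\{x>0,\ 0<y\le\bar y\}$. A trajectory is *feasible* if it stays in $\mathcal D$. A feasible trajectory *fills the box* if $u=0$ a.e. on $\{y<\bar y\}$.

We adapt the decomposition of $\mathcal D$ in [4], [5]. Because $w$ is prescribed at infinity, the construction runs backward in time.

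**Lemma 5.** Exactly one $\bar\zeta\in(0,1)$ satisfies $\max_{I^{\bar\zeta}} y^{\bar\zeta}=\bar y$.

*Proof.* Uniqueness follows from Lemma 4. For $v>0$ with $K(\bar yv)>0$, consider the free trajectory from $(1/K(\bar yv),\bar y,v)$, at which $R=1$. Its limit $w_\infty$ is continuous in $v$ and tends to $0$ as $v\to0$.

Suppose that $w_\infty\le\alpha$ for all such $v$. Then these $v$ form a bounded interval, at whose right end $K(\bar yv)\to0$. But (3) gives

$$\ln(\alpha/v)\ge G(\bar y\alpha)\big(1/K(\bar yv)-1\big),$$

a contradiction. Hence $w_\infty=\alpha$ for some $v$. By Lemma 3, the corresponding arc has maximum $\bar y$. ∎

Denote the peak of this arc by $(\bar x,\bar y,\bar w)$, and put $\bar p=\bar y\bar w$ and $\bar s=\bar x+\bar y$. Then $\bar xK(\bar p)=1$, so $\bar x\ge1$.

Holding $y=\bar y$ requires $u=1-1/R$. In that case $\dot x=-\bar y$, and (2) shows that $xH(p)$ is an invariant of motion. For $x\ge\bar x$, define $\pi(x)\in(0,\bar p]$ by

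$$xH(\pi(x))=\bar xH(\bar p).$$

For $h\ge\bar x$, let $\Xi_h$ be the equilibrium that arrives freely at $(h,\bar y,\pi(h)/\bar y)$, holds $y=\bar y$ until $x=\bar x$, and is free afterwards. Parametrize its part with $x\ge\bar x$ as $(y_h(x),p_h(x))$. This equals $(\bar y,\pi(x))$ on $[\bar x,h]$. For $x>h$ it is obtained from

$$\frac{dy}{dx}=\frac1R-1,\qquad \frac{dw}{dx}=-\frac{wG(p)}R. \tag{8}$$

There $R>1$ by Lemma 3, so $p\le\bar p$ and $R\ge x/\bar x$. Thus $y_h$ decreases and reaches $0$ transversally at a finite $x$. Extended by $0$, it is continuous in $(h,x)$.

**Lemma 6.** Let $\bar x\le h_2<h_1$. If $x>h_2$ and $y_{h_2}(x)>0$, then $y_{h_2}(x)<y_{h_1}(x)$ and $p_{h_2}(x)<p_{h_1}(x)$.

*Proof.* Along (8),

$$\frac{d}{dx}\ln\big(xH(p)\big)=-\frac{K(p)}{G(p)}\cdot\frac{1-1/R}{y}<0. \tag{9}$$

This proves the claim on $(h_2,h_1]$. Beyond $h_1$, the difference $y_{h_1}-y_{h_2}$ is non-decreasing while $p_{h_2}\le p_{h_1}$. At a first point with $p_{h_2}=p_{h_1}$, the derivative (9) would be strictly smaller for $h_2$ than for $h_1$. This is impossible, since $p_{h_2}<p_{h_1}$ just before that point. ∎

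Define

$$\Gamma=\{(x,y)\in\mathcal D: x\ge\bar x,\ y=y_{\bar x}(x)\},\qquad \mathcal D^+=\{(x,y)\in\mathcal D: x>\bar x,\ y>y_{\bar x}(x)\},$$

and $\mathcal D^-=\mathcal D\setminus\mathcal D^+$. The curve $\Gamma$ is the rising part of the arc $\bar\zeta$, and it is the boundary of $\mathcal D^+$ in $\mathcal D$.

By Lemma 6 and continuity, each $(x,y)\in\mathcal D^+\cup\Gamma$ satisfies $y=y_h(x)$ for exactly one $h=h(x,y)\in[\bar x,x]$, and this $h$ is continuous in $(x,y)$. Set $V=0$ on $\mathcal D^-$ and

$$V(x,y)=\frac1{\bar y}\int_{\bar x}^{h(x,y)}\Big(1-\frac1{\eta K(\pi(\eta))}\Big)d\eta\qquad\text{on }\mathcal D^+. \tag{10}$$

**Proposition 2.** From every $(x_0,y_0)\in\mathcal D$, exactly one equilibrium fills the box. It is the free equilibrium on $\mathcal D^-$, and it follows $\Xi_{h(x_0,y_0)}$ on $\mathcal D^+$. Its cost is $V(x_0,y_0)$.

*Proof.* We first show that the free equilibrium is feasible exactly when it starts in $\mathcal D^-$. If it starts in $\mathcal D^+$, it must leave this set, because $x_\infty<1\le\bar x$. It cannot meet $\Gamma$, by Lemma 4, so it exceeds $\bar y$.

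Conversely, suppose that it exceeds $\bar y$. Lemma 4 gives $\zeta<\bar\zeta$ and $y^\zeta(\bar s)>\bar y$. By unimodality, it crosses $\bar y$ upward at some $s>\bar s$, hence at a point of $\mathcal D^+$. Since it does not meet $\Gamma$, it started in $\mathcal D^+$.

Now take an equilibrium that fills the box with $J>0$. By Lemma 3(i), the set $\{t:y(t)=\bar y\}$ is a compact interval, and it has positive length. At its right endpoint, $R\ge1$ by Lemma 3(ii) and $R\le1$ by feasibility. By Lemma 5, the state there is $(\bar x,\bar y,\bar w)$. Integrating backward, the equilibrium follows $\Xi_h$, where $h>\bar x$ is the value of $x$ at the left endpoint. Thus it starts in $\mathcal D^+$, with $h=h(x_0,y_0)$. Formula (10) follows from $u=1-1/R$ and $\dot x=-\bar y$. ∎

Let $W(x,y)$ be the initial value of $w$ in this equilibrium, and let

$$\beta(x,y)=K\big(yW(x,y)\big).$$

By uniqueness, $k=\beta(x,y)$ at all times along the equilibrium. Thus $\beta$ is the behavioral feedback of a population that expects the planner to fill the box. On $\mathcal D^+\cup\Gamma$ we have $yW(x,y)=p_{h(x,y)}(x)$. Hence $W$ is continuous there, and $x\beta\ge1$.

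**Lemma 7.** Let a solution of (1) stay in $\mathcal D^+\cup\Gamma$ and satisfy $k\ge\beta(x,y)$ a.e. on $[0,t_1]$. Writing $V(t)=V(x(t),y(t))$, we have

$$\bar y\,\big(V(0)-V(t_1)\big)\le\int_0^{t_1}uy\,dt.$$

*Proof.* Along (1), $-\dot\Psi=uy+(1/k-1)(-\dot x/x)$. Put $n_h(\eta)=(1/K(p_h(\eta))-1)/\eta$, which is non-decreasing in $h$ by Lemma 6. Integration along $\Xi_h$ gives

$$\bar yV(x,y)=\Psi(x,y)-\Psi(\bar x,\bar y)-\int_{\bar x}^x n_{h(x,y)}(\eta)\,d\eta.$$

Let $h_0$ and $h_1$ be the values of $h$ at times $0$ and $t_1$. If $h_1\ge h_0$, the claim is immediate from (10). Otherwise, let $t_0$ be the last time in $[0,t_1]$ at which $h=h_0$. On $[t_0,t_1]$ we have $h\le h_0$, hence $(1/k-1)/x\le n_{h_0}(x)$. Since also $n_{h_1}\le n_{h_0}$,

$$\bar y\big(V(t_0)-V(t_1)\big)\le\Psi(t_0)-\Psi(t_1)-\int_{x(t_1)}^{x(t_0)}n_{h_0}\,d\eta\le\int_{t_0}^{t_1}uy\,dt.$$

Finally, $V(t_0)=V(0)$. ∎

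## IV. Optimal control problem

A planner without commitment cannot influence expectations and takes the population's feedback law as given. The next result shows that filling the box is a best response to the law that it induces. This is the sense in which it is time-consistent.

**Proposition 3.** Every solution of (1) with $k=\beta(x,y)$ that stays in $\mathcal D$ has $J\ge V(x_0,y_0)$. Filling the box attains this bound.

*Proof.* We may assume $(x_0,y_0)\in\mathcal D^+$ and $J<\infty$. In $\mathcal D^+$ we have $\dot y\ge-uy$, so $y\ge y_0e^{-J}$. Since $y$ is integrable, the solution reaches $\Gamma$ in finite time. Apply Lemma 7 up to that time. ∎

A planner with commitment announces the whole signal $u$, and the population responds. We also let her select the equilibrium if there are several. Her value is

$$V^*(x_0,y_0)=\inf\{J:\ \text{feasible equilibria starting from }(x_0,y_0)\}. \tag{11}$$

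Clearly $V^*\le V$, and we call $V-V^*$ the *value of commitment*. In (11), the initial value $w_0$ depends on all future values of $u$.

### A. Comparison with filling the box

On $\mathcal D^-$, the free equilibrium is the unique optimum. Consider then a feasible equilibrium with $J<\infty$ that starts in $\mathcal D^+$. Let $t_1$ be the first time at which $(x,y)\in\Gamma$ or $w\ge W(x,y)$. It is finite by Lemma 2(ii). Before $t_1$ we have $K(yw)\ge\beta(x,y)$. With $B(t)=\int_t^\infty u\,dt'$, Lemma 7 gives

$$V(0)-J\ \le\ V(t_1)-B(t_1)-\int_0^{t_1}u\,(1-y/\bar y)\,dt. \tag{12}$$

If the state at $t_1$ lies in $\Gamma$, then $V(t_1)=0$. In that case $J\ge V(0)$, and equality forces the equilibrium to fill the box. Otherwise we restart the clock at $t_1$. By (12), both for upper bounds on $V-J$ and for the equality case, it suffices to consider feasible equilibria satisfying

$$(x_0,y_0)\in\mathcal D^+,\qquad w_0\ge W_0:=W(x_0,y_0),\qquad J<\infty. \tag{13}$$

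We compare such an equilibrium with the *reference*, the filling-the-box equilibrium from $(x_0,y_0)$, and abbreviate $V=V(x_0,y_0)>0$.

Along the reference, $w$ is strictly increasing, so we can write $y=Y(w)$ for $w\in[W_0,\alpha)$. The function $Y$ rises to $\bar y$, stays there until $\bar w$, and then decreases.

We parametrize the final free arc by its infection level $\ell\in(0,\bar y]$, writing $x=\xi(\ell)$ and $w=\omega(\ell)$. Let $K^\sharp=K(\ell\omega)$ and $R^\sharp=\xi K^\sharp\le1$. For $\ell<\bar y$ we have $R^\sharp<1$ and

$$\xi'=\frac{R^\sharp}{1-R^\sharp},\qquad \omega'=-\frac{H(\ell\omega)}{\ell(1-R^\sharp)}. \tag{14}$$

Finally, let $Y_\ell(v)=Y(v)$ for $v\le\omega(\ell)$, and $Y_\ell(v)=\ell$ for $v>\omega(\ell)$.

**Lemma 8.** Under (13), if $y(t)\le\ell\le\bar y$, then $y(t)\le Y_\ell(w(t))$.

*Proof.* Since $Y_\ell\ge\ell$ outside the initial rising arc of the reference, only that arc matters. Parametrize it by its level $M\in[y_0,\bar y]$ as $(x^\uparrow(M),w^\uparrow(M))$. It solves $dx/dM=-f_1$ and $dw/dM=f_2$, where

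$$f_1=\frac R{R-1},\qquad f_2=\frac{H(Mw)}{M(R-1)},\qquad R=xK(Mw).$$

On $\{R>1\}$, both $f_i$ are non-increasing in $x$ and non-decreasing in $w$. On the set $x^\uparrow\le x\le x_0$, $W_0\le w\le w^\uparrow$, we have $R\ge h(x_0,y_0)/\bar x>1$. There the $f_i$ have a Lipschitz constant $C$ independent of $M$.

For the given equilibrium, let $M(t)=\max_{[0,t]}y$ and

$$Z=\big(x-x^\uparrow(M)\big)^++\big(w^\uparrow(M)-w\big)^+.$$

At a.e. time with $\dot M=0$, we have $\dot Z\le0$. At a.e. time with $\dot M>0$, we have $y=M$, $\dot y=\dot M$ and $(1-u)R>1$. Then $-\dot x\ge f_1\dot M$ and $\dot w\ge f_2\dot M$, while

$$f_i(x,w)\ge f_i\big(\max\{x,x^\uparrow\},\min\{w,w^\uparrow\}\big)\ge f_i(x^\uparrow,w^\uparrow)-CZ.$$

Thus $\dot Z\le2CZ\dot M$. Since $Z(0)=0$, Gronwall's lemma gives $Z\equiv0$. Hence $w\ge w^\uparrow(M)$, and $Y(w)\ge M\ge y$ whenever $w\le\bar w$. ∎

### B. Optimality under commitment

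**Assumption 2.** The function $\theta=(1-K)/H$ is non-increasing.

Since $K(p)<1$ for large $p$, this implies $\theta>0$ everywhere.

**Remark 2.** We have $\theta(p)=\int_0^p(-K')\big/\int_0^pK$. Assumption 2 therefore holds whenever $K$ is positive and log-convex. This covers every isoelastic cost, $c'(k)=1-k^{-\sigma}$ with $\sigma>0$, for which $K(p)=(1+p)^{-1/\sigma}$. Remark 1 is the case $\sigma=1$. It also covers the entropic cost $k\ln k-k+1$, for which $K(p)=e^{-p}$, and all positive multiples of these costs.

The proof of optimality uses a function that measures how much lockdown an equilibrium still has to deliver. Let $\psi(x)=x-1-\ln x$ for $x\ge1$, and $\psi(x)=0$ for $x<1$. Along a feasible equilibrium, let $\ell(t)=\max_{t'\ge t}y(t')$ be the highest level still to come, and define

$$\Phi=\frac{\psi(x)-\psi(\xi(\ell))+y-\ell}{\ell}+\int_{\omega(\ell)}^{w}\theta(\ell v)\,dv. \tag{15}$$

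The function $\ell$ is Lipschitz and non-increasing, and $\xi,\omega$ are locally absolutely continuous on $(0,\bar y]$. Hence $\Phi$ is locally absolutely continuous in time.

**Lemma 9.** Let Assumption 2 hold. At a.e. time at which $\Phi>0$ and $x\ge\xi(\ell)$, we have $\dot\Phi+u\ge0$. If in addition $x\ge1$ and $w\le\omega(\ell)$, then $\dot\Phi+u\ge-\Phi\,\dot\ell/\ell$.

*Proof.* Suppose first that $\dot\ell=0$. Then $x\ge1$, since $x<1$ gives $\ell=y$ and $\dot y<0$. By (4) and $y\le\ell$,

$$\dot\Phi=-\frac{uy}{\ell}+\frac{\ell\theta(\ell w)-y\theta(yw)}{\ell}\,\dot w\ge-u.$$

Suppose now that $\dot\ell<0$. At a.e. such time, $y=\ell<\bar y$ and $\dot y=\dot\ell$. Put

$$m=(1-u)K(yw),\qquad \delta=-\dot\ell/\ell=1-xm>0.$$

Write the integral in (15) as $\ell^{-1}\int_{\ell\omega}^{\ell w}\theta$ and differentiate. Using (14) and $\theta(yw)\dot w=1-u-m$, we obtain

$$\dot\Phi+u=\big[1-\max\{x,1\}\,m-\delta\chi\big]+\delta E, \tag{16}$$

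where

$$\chi=\frac{1-\max\{\xi,1\}K^\sharp}{1-\xi K^\sharp}\le1,\qquad E=\Phi+\omega\theta(\ell\omega)-w\theta(\ell w).$$

If $w\le\omega$, then $E\ge\Phi$, because $p\theta(p)$ is non-decreasing. If $w>\omega$, then Assumption 2 and $x\ge\xi$ give $\Phi\ge(w-\omega)\theta(\ell w)$ and $\theta(\ell\omega)\ge\theta(\ell w)$. Hence $E\ge0$.

It remains to show that the bracket in (16) is nonnegative. If $x\ge1$, it equals $\delta(1-\chi)\ge0$. If $x<1$, then $\psi(x)=\psi(\xi)=0$, so $\Phi>0$ forces $w>\omega$ and $m\le K^\sharp$. For $x<1$, the ratio $(1-m)/(1-xm)$ is non-decreasing in $x$ and non-increasing in $m$. Therefore

$$\chi=\frac{1-K^\sharp}{1-\xi K^\sharp}\le\frac{1-m}{1-xm}=\frac{1-m}\delta.\qquad∎$$

**Lemma 10.** Let Assumption 2 hold. Along a feasible equilibrium with $J<\infty$, we have $\Phi\le B$ at every time at which $x\ge\xi(\ell)$.

*Proof.* Consider first the open set of times at which $\Phi>0$ and $x<\xi(\ell)$. There (15) gives $w>\omega(\ell)$, and hence

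$$xK(\ell w)\le R^\sharp\quad\text{and}\quad xK(\ell w)<1. \tag{17}$$

As $x$ is non-increasing and $w$ is non-decreasing, Lemma 3(ii) shows that $y$ cannot later climb back to the level $\ell$. So $y=\ell$ on this set, and $\ell$ strictly decreases there. With $m$ as above, (14) and (17) give

$$\frac d{dt}\big(x-\xi(\ell)\big)=y\,\frac{R^\sharp-xm}{1-R^\sharp}\ge0$$

a.e. on this set. Consequently, the inequality $x\ge\xi(\ell)$ cannot be lost while $\Phi>0$.

Now suppose that $x\ge\xi(\ell)$ and $\Phi-B=\varepsilon>0$ at some time. By the above and Lemma 9, $\Phi-B$ is non-decreasing as long as $\Phi>0$. Thus $\Phi\ge\varepsilon$ at all later times.

However, $x_\infty<1$ by Lemma 2. For large $t$, therefore, $y=\ell$ and $\Phi\le|w-\omega(\ell)|\sup\theta$. Both $w$ and $\omega(\ell)$ tend to $\alpha$, which is a contradiction. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. For all $\alpha,\bar y>0$ and $(x_0,y_0)\in\mathcal D$,

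$$V^*(x_0,y_0)=V(x_0,y_0),$$

and the filling-the-box equilibrium is the only minimizer in (11).

*Proof.* By Section IV-A, it suffices to show that a feasible equilibrium satisfying (13) and $J\le V$ is the reference. Let $\ell_0=\max_t y(t)$, and let $T$ be the last time at which $y=\ell_0$. Either $T=0$ and $x(T)>\bar x$, or $R(T)\ge1$ by Lemma 3(ii). In both cases $x(T)\ge1$.

*Step 1: a lower bound on $\Phi(T)$.* Write $\xi_0=\xi(\ell_0)$, $\omega_0=\omega(\ell_0)$ and

$$g(v)=Y_{\ell_0}(v)\,\theta\big(vY_{\ell_0}(v)\big)>0.$$

Apply (4) to the given equilibrium, using Lemma 8, and then to the reference:

$$\Psi(x_0,y_0)-\Psi(x(T),\ell_0)\le\int_0^Tuy\,dt+\int_{w_0}^{w(T)}g\,dv,$$

$$\Psi(x_0,y_0)-\Psi(\xi_0,\ell_0)=\bar yV+\int_{W_0}^{\omega_0}g\,dv.$$

Since $x(T)\ge1$,

$$\Psi(x(T),\ell_0)-\Psi(\xi_0,\ell_0)\le\psi(x(T))-\psi(\xi_0).$$

Moreover, as oriented integrals,

$$\int_{\omega_0}^{w(T)}g\,dv\le\ell_0\int_{\omega_0}^{w(T)}\theta(\ell_0v)\,dv.$$

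This is an equality if $w(T)\ge\omega_0$. Otherwise $Y\ge\ell_0$ at both ends of $[w(T),\omega_0]$, by Lemma 8, and hence throughout by unimodality. Combining the four relations yields

$$\ell_0\big(\Phi(T)-B(T)\big)\ \ge\ (\bar yV-\ell_0J)+\int_0^Tu\,(\ell_0-y)\,dt+\int_{W_0}^{w_0}g\,dv. \tag{18}$$

All three terms on the right are nonnegative.

*Step 2: the three terms vanish.* Suppose that $\Phi(T)>B(T)$. By Lemma 10, $x(T)<\xi_0\le\bar x$, and then (17) gives $R(T)<1$. This contradicts both alternatives for $T$. Hence both sides of (18) are zero. It follows that $J=V$, $\ell_0=\bar y$ and $w_0=W_0$, and that $u=0$ a.e. on $\{t\le T:y<\bar y\}$.

*Step 3: identification.* By Step 2 and Lemma 3, the equilibrium coincides with the reference on $[0,T]$, and $x(T)\ge\bar x$.

Suppose that $x(T)>\bar x$. Then $w(T)<\bar w$ and $\Phi(T)=B(T)>0$. For a short time after $T$, we therefore have $\Phi>0$, $x>\max\{1,\xi(\ell)\}$ and $w<\omega(\ell)$, while $\ell$ falls below $\bar y$. The second part of Lemma 9 gives $\Phi>B$, contradicting Lemma 10.

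Thus $x(T)=\bar x$ and $B(T)=J-V=0$, so the equilibrium is the reference. ∎

**Remark 3.** By Proposition 2, the optimum needs no equilibrium selection. The planner announces that she will intervene only at capacity, and only as much as necessary. This rule has a single equilibrium outcome, and stating it requires no knowledge of $c$ or $\alpha$.

### C. Value of commitment for general costs

We now drop Assumption 2. The value of commitment is then controlled by the overshoot $1-\bar\zeta$ beyond the herd immunity threshold $x=1$.

**Theorem 2.** Let Assumption 1 hold. For all $\alpha,\bar y>0$ and $(x_0,y_0)\in\mathcal D$ with $x_0+y_0\le R_0$,

$$0\le V(x_0,y_0)-V^*(x_0,y_0)\le R_0\,e^{R_0}\sqrt{2/\bar y}.$$

*Proof.* By (12), it suffices to bound $D=V-J$ for a feasible equilibrium satisfying (13) with $D>0$. Since $x_0+y_0>\bar s>1>x_\infty$, there is a time $T$ with $s(T)=\bar s$.

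Put $g(v)=Y_{\bar y}(v)/H(vY_{\bar y}(v))$. By (5) and Lemma 8,

$$\bar yV+\int_{W_0}^{\bar w}g\,dv=x_0+y_0-\bar s\le\bar y\int_0^Tu\,dt+\int_{W_0}^{w(T)}g\,dv.$$

Hence $w(T)>\bar w$ and

$$\int_{\bar w}^{w(T)}\frac{dv}{H(\bar yv)}\ge D+B(T). \tag{19}$$

Fix $\Delta$ with $0<\Delta<DH(\bar p)$. For $t\ge T$, as long as $s(t)>\bar\zeta$, let $(\hat x,\hat y,\hat w)$ be the point of the arc $\bar\zeta$ with parameter $s(t)$. Define

$$\Theta=\int_{\hat w}^{w-\Delta}\frac{dv}{H(\hat yv)}.$$

The integrand in (19) is at most $1/H(\bar p)$, so $\Theta(T)>B(T)$.

While $\Theta>0$, we have $w>\hat w$. If also $x<\hat x$, that is, $y>\hat y$, then

$$\frac d{dt}\ln\frac x{\hat x}=y\big(K(\hat y\hat w)-(1-u)K(yw)\big)\ge0.$$

So the inequality $y\le\hat y$, which holds at $T$, persists while $\Theta>0$. In particular, $s$ cannot reach $\bar\zeta$ in finite time during this period.

Next, $\hat y$ is decreasing and $\dot{\hat w}=H(\hat y\hat w)\,y/\hat y$. Concavity gives $H(yw)\ge(y/\hat y)H(\hat yw)$. Therefore

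$$\dot\Theta\ge(1-u)\frac{H(yw)}{H(\hat yw)}-\frac y{\hat y}\ge-u.$$

It follows that $\Theta>B\ge0$ for all $t\ge T$. Letting $t\to\infty$ and using $x_\infty<1$, we get $\alpha-\Delta\ge w^{\bar\zeta}(1)$. Since $|dw^{\bar\zeta}/ds|\le\alpha$ and $\Delta$ was arbitrary,

$$D\le\frac{\alpha(1-\bar\zeta)}{H(\bar p)}.$$

We have $H(\bar p)\ge\bar pK(\bar p)=\bar y\bar w/\bar x$, and $\alpha\le\bar we^{\bar s}$ by Lemma 2(i). The reference passes through $x=1$ with $\Psi\le1+\bar y$, and $\Psi$ is non-increasing. Hence

$$\tfrac12(1-\bar\zeta)^2\le\bar\zeta-1-\ln\bar\zeta\le\bar y. \tag{20}$$

Thus $D\le\bar xe^{\bar s}\sqrt{2/\bar y}$, and $\bar x\le\bar s\le R_0$. ∎

The exponent cannot be improved. We show this for the cost function used in the simulations of [9], here with no lower bound on exposure.

**Theorem 3.** Let $c(k)=1/k-1$. Fix $z_*>1$ and $x_0>z_*(2z_*-1)$, and put $a=z_*^4e^{1/z_*-1}$. For $y_0=\bar y$ and $\alpha=a/\bar y$, the product $\bar yV$ has a finite positive limit as $\bar y\to0$, and

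$$\liminf_{\bar y\to0}\ \sqrt{\bar y}\,\big(V-V^*\big)\ \ge\ \frac{z_*(z_*-1)}{2z_*-1}\sqrt{\frac2a}\ >0.$$

*Proof.* Here $K(p)=\min\{1,p^{-1/2}\}$ and $G=2K-K^2$. Also $H(p)=p$ for $p\le1$, and $H(p)=2\sqrt p-1$ for $p\ge1$. Let $z$ range over a compact neighborhood of $z_*$ on which $z>1$ and $z(2z-1)<x_0$. All error terms below are uniform in $z$.

Choose $w_0$ so that $x_0H(\bar yw_0)=z(2z-1)$, and consider the following feasible trajectory.

1. Hold $y=\bar y$ until $x=z$. Since $xH(p)$ is constant, at that point $p=z^2$ and $R=1$.
2. Set $u=0$ until $s=1$.
3. Set $u=1$ for a time $\tau\ge0$, and $u=0$ afterwards.

In the first phase, $1/K=\max\{1,\tfrac12(1+z(2z-1)/x)\}$. Integrating $u=1-1/(xK)$ gives

$$J=\frac{P(z)}{\bar y}+\tau,\qquad P(z)=x_0-\ln x_0+1-2z+\ln z+\tfrac12\ln(2z-1)>0.$$

In the second phase, $dy/ds=1-xK\ge0$ and $s\ge1$, so $|K-1/s|\le dy/ds+y$. The integral of this bound over the phase is $O(\bar y)$. By (3), $\ln w$ therefore increases by $\int_1^z(2/s-1/s^2)\,ds+O(\bar y)$. In the third phase, Lemma 2(i) shows that it increases by $1-x_\infty+O(\bar y)$. Altogether,

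$$\ln(\bar yw_\infty)=F(z)+(1-x_\infty)+O(\bar y),\qquad F(z)=4\ln z+\frac1z-1. \tag{21}$$

As in (20), $0<1-x_\infty\le\sqrt{2\bar y}$. The function $F$ is strictly increasing, with $F(z_*)=\ln a>0$. By (3) and Lemma 2(iii), $w_\infty$ is continuous in $z$. Hence, for small $\bar y$ and each $\tau$, some $z=z_*+O(\sqrt{\bar y})$ gives $w_\infty=\alpha$, that is, an equilibrium. Let $z_0$ be such a value for $\tau=0$, and $z_1$ one for $\tau=\ln(1/\bar y)$.

The first equilibrium fills the box, so $\bar yV=P(z_0)\to P(z_*)$. Once $y$ has fallen to $1/\alpha<\bar y$, we have $p\le1$ and $K=1$. From then on $\Psi$ is constant and at least $1+1/\alpha$. Thus $x_\infty-1-\ln x_\infty\ge\bar y/a$, which gives

$$1-x_\infty\ge(1-o(1))\sqrt{2\bar y/a}.$$

In the second equilibrium, the full lockdown ends with $y\le\bar y^2$ and $1-\bar y\le x\le1$. There $\Psi-1=O(\bar y^2)$, and so $1-x_\infty=O(\bar y)$.

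Comparing (21) for the two equilibria, we find

$$F(z_1)-F(z_0)\ge(1-o(1))\sqrt{2\bar y/a}.$$

A direct computation gives $-P'(z)/F'(z)=z(z-1)/(2z-1)$. The claim now follows from

$$V-V^*\ge\frac{P(z_0)-P(z_1)}{\bar y}-\ln\frac1{\bar y}.\qquad∎$$

**Remark 4.** The second lockdown in Theorem 3 is imposed when capacity can no longer be exceeded, so the planner would prefer to cancel it when the time comes. Its purpose is to remove the overshoot. This raises the chance of escaping infection and makes people more careful while hospitals are full. Preventing overshoot is a known goal for a planner who counts deaths [18]. Here the planner places no value on infections, and the benefit comes entirely through expectations.

## V. Conclusion

In the model studied here, filling the box induces a unique equilibrium and is time-consistent for every strongly convex cost of precaution. Under Assumption 2 it is also the unique optimum with commitment. In general, commitment is worth at most order $\bar y^{-1/2}$, and this order is attained.

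We have not shown that Assumption 2 is necessary. In particular, the quadratic cost violates it. Propositions 2 and 3 and Theorem 2 apply to that cost, but exact optimality under commitment remains open. It would also be useful to determine the optimal plan in the setting of Theorem 3, and to allow discounting, under which $w$ need not be monotone.

## Appendix

*Proof of Lemma 1.* Along (1) we have $\dot s=-y$, so $y$ is integrable. The right-hand side of $\dot w=(1-u)H(yw)$ vanishes at $w=0$ and is Lipschitz in $w$ with the integrable constant $y(t)$. This equation therefore has exactly one solution with $w_\infty=\alpha$, and that solution is positive.

For any exposure signal $\kappa$,

$$\frac d{dt}\big[q(\alpha-w)\big]=-q(1-u)\big[\kappa y(\alpha-w)+H(yw)\big].$$

Integrating over $[0,\infty)$ gives

$$C(\kappa)=\alpha-w(0)+\int_0^\infty q(1-u)\big[c(\kappa)+\kappa yw-H(yw)\big]dt.$$

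The last bracket is nonnegative and vanishes only for $\kappa=K(yw)$. Since $q>0$, the claim follows. ∎

*Proof of Lemma 2.* The function $y$ is integrable and Lipschitz, so $y\to0$. Since $0\le K\le G\le1$, (2) gives

$$0\le-\dot x/x\le\dot w/w\le y=-\dot s.$$

This proves the existence of the limits and (i).

For (ii), suppose that $x\ge1$ at all times. Then $\dot y/y\ge-u-(1-K(yw))$. The right-hand side is integrable, because $J<\infty$, $K$ is Lipschitz and $w$ is bounded. This contradicts $y\to0$.

For (iii), the solution of (3) reaches $y=0$ at $s=x_\infty$ with $dy/ds=1-x_\infty>0$. The crossing is transversal, so the value of $w$ there depends continuously on the initial state. ∎
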